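# On the Best Sensing Matrix for Approximate Sufficient Statistics: A Cube-Root Law at Rational Rates Below One Half

Claude

*Autonomous unpublished manuscript*

**Abstract.** One of $M$ i.i.d. Gaussian signals, of length at least $M$ and proportional to $M$, is observed in white Gaussian noise. The decorrelated matched filter outputs are compressed to $N=\alpha M+O(1)$ numbers, $0<\alpha<1$, by a sensing matrix that does not depend on the signals. Pan, Li, Tan and Eldar computed the error exponent for group Hadamard matrices, which they chose for their low coherence. We ask how much better the best matrix is. No matrix has a larger exponent, so the answer lies in the next term of the log error probability. For every rational $\alpha<1/2$, the smallest possible value of this term has order $M^{1/3}$. For $\alpha=1/K$ we find its constant up to a factor that tends to $1$ as $K\to\infty$. For group Hadamard matrices, and for all unit-norm tight frames of coherence $O(M^{-1/2})$, the term has the larger order $M^{1/2}$. Finally, the optimal term is $O(\log M)$ when $\alpha=1-1/k$ for an integer $k$, and it is at least of order $M^{1/4}$ at every other rate. At the other rational rates above $1/2$, our bounds leave a gap between $M^{1/4}$ and $M^{1/3}$.

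## I. Introduction

Suppose that a receiver must decide which of $M$ signals is present in a noisy waveform, but can afford only $N<M$ correlators. One design forms each correlator as a linear combination of the signals biorthogonal to the candidates [1], [2]. The coefficients make up an $N\times M$ *sensing matrix*, and the $N$ outputs are called *approximate sufficient statistics*.

For Gaussian signals, Pan, Li, Tan and Eldar [1] took the sensing matrix to be a group Hadamard matrix [3], which has orthogonal rows and nearly orthogonal columns. Low coherence is a standard design goal in compressed sensing. Is it the right goal here? How far is such a matrix from the one that minimizes the error probability, and how does that minimum depend on the compression rate?

The error exponent cannot answer these questions, since even a random matrix attains the best exponent. We therefore study the next term. It turns out that a good matrix should have a few unusually large negative correlations between its columns, because these allow all the positive correlations to be unusually small.

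### A. Related Works

The receiver comes from Xie, Eldar and Goldsmith [2]. The exponents in [1] are tight for the matrices used there, and a converse over all matrices is posed there as an open problem. We use the Wishart calculation of [1] to turn the error probability into a minimum distance.

The resulting geometric problem is related to spherical codes. Rankin [4] showed that at most $2N$ unit vectors in $\mathbb R^N$ can have pairwise nonpositive inner products. Balla [5] showed that the bound remains $(2+o(1))N$ if inner products up to $o(N^{-2/3})$ are allowed, and Sidel'nikov's codes [6] show that this scale is sharp. Our cube-root converse adapts the cubic-moment method of that literature (see also [7]) to vectors of unequal length.

A sensing matrix is more constrained than a spherical code. It acts on the noise as well as on the signal, so after whitening its columns always form a tight frame. Tight frames at the scale $N^{-2/3}$ are known for special sizes and for rates near reciprocals of prime powers. They come from Denniston's arcs [8] and their odd-characteristic analogues [9]. Related frames come from generalized quadrangles [10]. Our construction also uses quadratic forms over finite fields. It adds control over the signs of the correlations and a rank adjustment, which together reach every rational rate and every large size.

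Above rate $1/2$, the tight frame constraint creates an obstruction that spherical codes do not have. The closest result we know is by Jin, Milojević, Tomon and Zhang [11, Thm. 1.6]: a regular graph on $M$ vertices with second eigenvalue at most $M^{1/4-\epsilon}$ has density close to some $1-1/k$. Through Cayley graphs, this gives our converse, with exponent $1/4-\epsilon$, for matrices made of rows of the Sylvester–Hadamard matrix. We treat all real matrices, with exponent $1/4$, by a different argument. It is a quantitative form of the classical description of nonnegative idempotent matrices [12, Ch. 3].

### B. Summary of Main Contributions

All results concern signal-independent sensing matrices in the proportional regime of Section II-C.

- First, we show that the exponents of [1] are optimal, and that for rational $\alpha<1/2$ the optimal second-order term is $\Theta(M^{1/3})$. When $\alpha=1/K$, our upper and lower constants agree in the limit $K\to\infty$.
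- Second, we find all rates in $(0,1)$ at which the optimal second-order term is $O(\log M)$. They are $\frac12,\frac23,\frac34,\dots$. At every other rate it is $\Omega(M^{1/4})$.
- Third, we show that unit-norm tight frames of coherence $O(M^{-1/2})$ have second-order term $\Theta(\sqrt M)$. At any fixed rate below $1$ where they exist, group Hadamard matrices thus miss the optimal error probability by a factor $e^{\Theta(\sqrt M)}$.

### C. Paper Outline

Section II describes the model and Section III states the results. Section IV gives examples. Section V contains the proofs, with two technical lemmas deferred to the appendices. Section VI lists what remains open.

## II. Approximate Sufficient Statistics

### A. The Model

The signals $s_1,\dots,s_M\in\mathbb R^T$ are the columns of a matrix $S$ with i.i.d. $\mathcal N(0,\mathcal E^2)$ entries. The observation is $y=s_i+z$, where $i$ is uniform, $z\sim\mathcal N(0,\sigma^2I)$, and $S,i,z$ are independent. Put $\mathrm{SNR}=\mathcal E^2/\sigma^2$. We assume $T\ge M$, so that $G=S^\top S$ is invertible almost surely.

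A *sensing matrix* is a deterministic $A\in\mathbb R^{N\times M}$ of rank $N$, with columns $a_1,\dots,a_M$. It produces the statistic
$$u=AG^{-1}S^\top y=a_i+Aw,\qquad w=G^{-1}S^\top z .$$
Given $S$, the vector $w$ has law $\mathcal N(0,\sigma^2G^{-1})$.

We call $A$ a *unit-norm tight frame* if every $\|a_i\|=1$ and $AA^\top=(M/N)I$. Its *coherence* is then $\mu=\max_{i\ne j}|a_i^\top a_j|$. We write $e_i$ for the standard basis vectors and $J$ for an all-ones matrix.

### B. Two Detectors

The *informed* detector is the maximum likelihood rule based on $(u,S)$. The *blind* detector is the maximum likelihood rule based on $u$ alone. Our results hold for both, with
$$(\nu,\bar\nu)=\begin{cases}(T-M+N,\ \beta-1+\alpha)&\text{informed},\\ (T-M+1,\ \beta-1)&\text{blind},\end{cases}$$
where $\alpha=\lim N/M$ and $\beta=\lim T/M$. We write $P_{\rm e}(A)$ for the error probability of the chosen detector, averaged over $S$, $i$ and $z$.

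The proof of [1, Thm. 2] whitens $u$ using $G$, so it concerns the informed detector. For a unit-norm tight frame, Appendix A shows that the blind detector is $\arg\max_k a_k^\top u$. This is the modified reduced dimensionality detector of [1, Thm. 3].

### C. Problem Statement

Throughout, $\mathrm{SNR}>0$, $\alpha\in(0,1)$ and $\beta\in[1,\infty)$ are fixed, and
$$M\to\infty,\qquad N=\alpha M+O(1),\qquad T\ge M,\qquad T/M\to\beta .$$
For the blind detector we also assume $\beta>1$. Implied constants may depend on these fixed data. Our aim is to estimate $\inf_A P_{\rm e}(A)$ more finely than on the exponential scale.

## III. Main Results

### A. The Exponent and the Second-Order Term

**Definition 1 (Second-order term).** Let
$$\Delta(A)=\log P_{\rm e}(A)+\frac\nu2\log\Big(1+\frac NM\cdot\frac{\mathrm{SNR}}2\Big),\qquad \Delta^*=\inf_A\Delta(A).$$

**Definition 2 (Separation and deficiency).** Let $P$ be the orthogonal projection onto the row space of $A$. The *separation* and the *deficiency* of $A$, or of $P$, are
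$$\rho=\min_{i\ne j}\tfrac12\|P(e_i-e_j)\|^2,\qquad D=N-M\rho .$$
Let $D^*$ be the least deficiency of a rank-$N$ projection on $\mathbb R^M$.

Deficiency is converted into log error probability by the constant
$$\lambda=\frac{\bar\nu\,\mathrm{SNR}}{4+2\alpha\,\mathrm{SNR}}>0 .$$

**Theorem 1.** Uniformly over all sensing matrices,
$$\Delta(A)=-\frac\nu2\log\Big(1-\frac{\mathrm{SNR}\cdot D}{2M+N\,\mathrm{SNR}}\Big)+O(\log M).\tag{1}$$
Moreover, $-1\le D^*\le O(\sqrt{M\log M})$. Consequently
$$\Delta^*=(\lambda+o(1))D^*+O(\log M),\tag{2}$$
and the best error exponent is
$$\lim_{M\to\infty}-\frac1M\log\inf_AP_{\rm e}(A)=\frac{\bar\nu}2\log\Big(1+\frac{\alpha\,\mathrm{SNR}}2\Big).$$

This supplies the converse asked for in [1], by a simple averaging argument. The next theorem is our main result.

**Theorem 2 (Cube-root law).** If $\alpha<1/2$, then
$$\liminf_{M\to\infty}\frac{\Delta^*}{\lambda N^{1/3}}\ge\big(1-\sqrt{2\alpha}\big)^{3/2}.\tag{3}$$
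If $\alpha\in(0,1)$ is rational, then
$$\limsup_{M\to\infty}\frac{\Delta^*}{\lambda N^{1/3}}\le C_\alpha<\infty,\tag{4}$$
and one may take $C_\alpha=1$ when $1/\alpha$ is an integer. In particular, $\Delta^*=\Theta(M^{1/3})$ for every rational $\alpha<1/2$.

### B. Exceptional Rates

The bound (3) disappears at $\alpha=1/2$. Beyond that point a polynomial penalty persists, except on a discrete set.

**Theorem 3.** If $\alpha=1-1/k$ for an integer $k\ge2$, then $\Delta^*=O(\log M)$. For every other $\alpha\in(0,1)$,
$$\liminf_{M\to\infty}M^{-1/4}\Delta^*>0 .$$

### C. Matrices of Low Coherence

**Theorem 4.** A unit-norm tight frame of coherence $\mu$ satisfies
$$\frac{1-N/M}{2\mu}-2\le D\le N\mu .\tag{5}$$
Hence, for a sequence of such frames:

(a) if $\mu=O(M^{-1/2})$, then $\Delta(A)=\Theta(\sqrt M)$;

(b) if $\Delta(A)=O(M^{1/3})$, then $\mu=\Omega(M^{-1/3})$.

The order in (b) is attained at every rational rate, for infinitely many $M$, by the explicit frames at the end of Section V-C.

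## IV. Examples and Discussions

The bounds on the optimal second-order term are as follows.

| Compression rate | Lower bound on $\Delta^*$ | Upper bound on $\Delta^*$ |
|---|---|---|
| rational, below $1/2$ | $\Omega(M^{1/3})$ | $O(M^{1/3})$ |
| $\frac12,\frac23,\frac34,\dots$ | $-O(\log M)$ | $O(\log M)$ |
| other rational, above $1/2$ | $\Omega(M^{1/4})$ | $O(M^{1/3})$ |
| irrational, below $1/2$ | $\Omega(M^{1/3})$ | $O(\sqrt{M\log M})$ |
| irrational, above $1/2$ | $\Omega(M^{1/4})$ | $O(\sqrt{M\log M})$ |

*Group Hadamard matrices.* These are unit-norm tight frames with $M=2^r$ and $N=(M-1)/\kappa$. For fixed odd $\kappa\ge3$ their coherence is $O(M^{-1/2})$ [3, Thm. 8]. Theorems 2 and 4 therefore give
$$\log\frac{P_{\rm e}(A_{\rm Hadamard})}{\inf_AP_{\rm e}(A)}=\Theta(\sqrt M).$$

*Rate one half.* For $N\ge2$, the matrix $A=[\,I\ \ {-I}\,]$ has coherence $1$, the worst possible value, and yet $D=0$. Coherence penalizes antipodal columns, which are the easiest ones to tell apart.

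*A finite example.* Let $M=4096$. The group Hadamard matrix with $\kappa=5$ has $N=819$ rows. The inner products of its distinct $\pm1$ columns are $51$ and $-13$ [13], so $D=51$ and $\rho=3/16$.

For comparison, take a Denniston arc in the projective plane over $\mathbb F_{16}$, with $52$ points meeting every line in $0$ or $4$ points [8]. Use the $780$ nonzero vectors on these points to select rows of the Hadamard matrix of $\mathbb F_{16}^3$. The inner products are now $16\cdot4-52=12$ and $-52$, so $D=12$ and again $\rho=3/16$. This matrix has larger coherence, but it reaches the same separation with $39$ fewer filters.

## V. Proof of Main Results

We first reduce the problem to the geometry of projections. The converses then exploit the fact that a projection of small deficiency has almost nonpositive off-diagonal entries. The achievability proof builds projections with this property. All projections below are orthogonal.

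### A. Preliminaries

**Lemma 5.** For either detector and every sensing matrix,
$$\frac{2}{\pi M(\nu+1)}\le P_{\rm e}(A)\Big(1+\frac{\rho\,\mathrm{SNR}}2\Big)^{\nu/2}\le\frac M2 .$$

The proof is in Appendix A.

**Lemma 6.** Let $P$ be a projection of rank $N$, and put $d_i=P_{ii}-\rho$. Then $D\ge-1$ and $\sum_i|d_i|\le D+2$. For each integer $1\le s<M$ there is a set $\Omega$ of $s$ indices such that, with $\tau=(D+1)/(M-s)$,
$$d_i\le\tau\quad(i\in\Omega),\qquad P_{ij}\le\tau\quad(i\ne j\in\Omega).$$

*Proof.* Put $f_i=Pe_i$. For any nonempty index set $L$,
$$|L|(|L|-1)\rho\le\sum_{\{i,j\}\subset L}\|f_i-f_j\|^2\le|L|\sum_{i\in L}P_{ii}.$$
Hence
$$\sum_{i\in L}d_i\ge-\rho\ge-1.\tag{6}$$
Since $\sum_id_i=D$, this gives $D\ge-1$. Applying it to $\{i:d_i<0\}$ gives $\sum_i(d_i)_+\le D+1$ and $\sum_i|d_i|\le D+2$.

Let $\Omega$ index the $s$ smallest $d_i$. Each of them is at most $\tau$. Finally, $\|f_i-f_j\|^2\ge2\rho$ means that $P_{ij}\le(d_i+d_j)/2$. ∎

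For constructions we also control the diagonal. Call the unit vectors $e_i$ and $(e_i-e_j)/\sqrt2$, $i<j$, *test vectors*. Let $\rho^\circ(P)$ be the minimum of $\|Pv\|^2$ over them, and define
$$F(M,N)=N-M\max_{\operatorname{rank}P=N}\rho^\circ(P),\qquad 0\le N\le M .$$
We have $\rho^\circ\le\rho$, and the trace gives $\rho^\circ\le N/M$. Thus $F\ge0$ and $D^*\le F(M,N)$.

**Lemma 7.** Let $h_M(r)=2\sqrt{2r\log(2M)}+4\log(2M)$. For all $0\le N,N'\le M$,
$$|F(M,N)-F(M,N')|\le h_M(|N-N'|).$$

The proof is in Appendix B. Since $F(M,0)=0$, it follows that, uniformly in $N$,
$$F(M,N)=O(\sqrt{M\log M}).\tag{7}$$

### B. Proof of Theorem 1

Substituting $\rho=(N-D)/M$ into Lemma 5 gives (1). Lemma 6 and (7) give the bounds on $D^*$. The main term of (1) increases with $D$, and $D^*=o(M)$, so (2) follows. In particular $\Delta^*=o(M)$, which gives the exponent. ∎

### C. Proof of Theorem 2

By (2), it suffices to prove (3) and (4) with $D^*$ in place of $\Delta^*/\lambda$.

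*Proof of (3).* Let $P$ attain $D^*$. By Theorem 1, $\rho\to\alpha$. Put $\theta=\sqrt{2\alpha}\in(2\alpha,1)$ and $s=\lceil\theta M\rceil$, so that $2N+1\le s<M$ for large $M$. Take $\Omega$ and $\tau$ from Lemma 6, and let $P_\Omega$ be the corresponding principal submatrix.

The matrix $B=\rho I-P_\Omega$ has operator norm at most $1$, and $B+\tau J$ has nonnegative entries. Therefore
$$0\le\operatorname{tr}(B+\tau J)^3=\operatorname{tr}B^3+3\tau\,\mathbf 1^\top B^2\mathbf 1+3\tau^2s\,\mathbf 1^\top B\mathbf 1+\tau^3s^3\le\operatorname{tr}B^3+(\tau s+1)^3 .$$

Let $\ell_1,\dots,\ell_N\ge0$ be the largest eigenvalues of $P_\Omega$. Its other $s-N$ eigenvalues vanish. By (6),
$$\sum_{j=1}^N(\ell_j-\rho)\ge Nm,\qquad\text{where } m=\rho\,\frac{s-1-N}{N}\ge\rho .$$
For $x\ge-2m$ we have $x^3-3m^2x+2m^3=(x-m)^2(x+2m)\ge0$. Summing over $x=\ell_j-\rho$ gives $\sum_j(\ell_j-\rho)^3\ge Nm^3$. Thus
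$$(\tau s+1)^3\ge Nm^3-(s-N)\rho^3=(1+o(1))\,N\,\theta(\theta-\alpha)(\theta-2\alpha).$$
Now $\tau s=(1+o(1))(D^*+1)\,\theta/(1-\theta)$ and $2\alpha=\theta^2$. Hence
$$\liminf\frac{D^*}{N^{1/3}}\ge(1-\theta)\big[(1-\theta/2)(1-\theta)\big]^{1/3}\ge(1-\theta)^{3/2}.\qquad∎$$

For the upper bound, write $\alpha=n/K$ in lowest terms. By the Schur–Horn theorem [14], there is a real $K\times K$ projection $(c_{ab})$ of rank $n$ with constant diagonal $\alpha$. Put
$$c_*=K\max_{a\ne b}|c_{ab}|.$$
If $n=1$ we use $J/K$, for which $c_*=1$.

**Lemma 8.** For every sufficiently large prime $q\equiv1\pmod4$,
$$F(Kq^3,nq^3)\le c_*q+F(Kq^2,nq^2).$$

*Proof.* Let $q>K$. Let $\chi$ be the quadratic character of $\mathbb F_q$, and let $\psi(t)=e^{2\pi\mathrm it/q}$. Note that $\chi(-1)=1$.

For large $q$, every graph on $K$ vertices is an induced subgraph of the Paley graph on $\mathbb F_q$ [15]. We can therefore choose distinct $g_1,\dots,g_K\in\mathbb F_q$ so that the signs $\varepsilon_{ab}=\chi(a-b)\chi(g_a-g_b)$ satisfy
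$$\varepsilon_{ab}\,c_{ab}=-|c_{ab}|\qquad(a\ne b).\tag{8}$$

Put $\varphi_a(\xi)=a\xi_1^2+g_a\xi_2^2$. Let $U_{ab}$ be the convolution matrix on $\mathbb F_q^2\times\mathbb F_q$ with kernel
$$U_{ab}(x,t)=q^{-3}\sum_{\zeta\ne0}\ \sum_{\xi\in\mathbb F_q^2}\psi\Big(\frac{\varphi_a(\xi)-\varphi_b(\xi)}{\zeta}+\xi\cdot x+\zeta t\Big).$$
Its Fourier multiplier is $\psi((\varphi_a(\xi)-\varphi_b(\xi))/\zeta)$ for $\zeta\ne0$, and $0$ for $\zeta=0$. Hence
$$U_{ab}U_{bc}=U_{ac},\qquad U_{ab}^*=U_{ba},\qquad U_{aa}=I_{q^2}\otimes(I_q-J_q/q),$$
and each $U_{ab}$ annihilates the functions that do not depend on $t$.

For $a\ne b$ we use the Gauss sum
$$\sum_{\xi\in\mathbb F_q}\psi(g\xi^2+x\xi)=\chi(g)\sqrt q\,\psi\big(-x^2/(4g)\big)\qquad(g\ne0)$$
in each coordinate [16, Ch. 5]. The two factors $\chi(\zeta)$ cancel, and the remaining phase is linear in $\zeta$. Summing over $\zeta\neq0$ gives
$$U_{ab}(x,t)=\frac{\varepsilon_{ab}}{q^2}\Big(q\,\mathbb 1\Big\{t=\frac{x_1^2}{4(a-b)}+\frac{x_2^2}{4(g_a-g_b)}\Big\}-1\Big).\tag{9}$$

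It follows that the block matrix $P_1=(c_{ab}U_{ab})_{a,b}$ is a real projection, with rows indexed by triples $(a,x,t)$. It has constant diagonal $\alpha(1-1/q)$, and hence rank $nq^2(q-1)$. By (8) and (9), its entries between different blocks are at most $c_*/(Kq^2)$. Within one block, its entries with $x\ne x'$ vanish.

Let $P'$ be a projection of rank $nq^2$, indexed by pairs $(a,x)$, that attains $F(Kq^2,nq^2)$. Put $\rho'=\rho^\circ(P')\le\alpha$ and
$$P=P_1+P'\otimes(J_q/q).\tag{10}$$
The two summands have orthogonal ranges, so $P$ is a projection of rank $nq^3$.

A test vector that compares two indices with the same $(a,x)$ has $\|Pv\|^2=\alpha$. Every other test vector has
$$\|Pv\|^2\ge\alpha\Big(1-\frac1q\Big)-\frac{c_*}{Kq^2}+\frac{\rho'}q .$$
The right side is at most $\alpha$, so it bounds $\rho^\circ(P)$ from below. Therefore
$$nq^3-Kq^3\rho^\circ(P)\le c_*q+Kq^2(\alpha-\rho')=c_*q+F(Kq^2,nq^2).\qquad∎$$

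*Proof of (4).* Let $N_0(M)$ be the least rank of a projection on $\mathbb R^M$ with $\rho^\circ\ge\alpha$. Put $R(M)=N_0(M)-\alpha M\ge0$ and $R(0)=0$. The condition $\rho^\circ\ge\alpha$ is preserved by direct sums, so
$$R(M_1+M_2)\le R(M_1)+R(M_2).\tag{11}$$

The definition of $N_0$ gives $F(M,N_0)\le R(M)\le F(M,N_0-1)+1$. Thus $R(M)=O(\sqrt{M\log M})$ by (7), and Lemma 7 gives
$$|F(M,N)-R(M)|\le1+h_M\big(R(M)+|N-\alpha M|+1\big).\tag{12}$$
For $N=\alpha M+O(1)$, the right side is $O(M^{1/4}\log^{3/4}M)=o(M^{1/3})$.

Given a large $M$, let $q$ be the largest prime with $q\equiv1\pmod4$ and $Kq^3\le M$. The prime number theorem for arithmetic progressions gives $Kq^3/M\to1$. Lemma 8, (11) and (12) yield
$$R(M)\le(c_*K^{-1/3}+o(1))M^{1/3}+R(Kq^2)+R(M-Kq^3).\tag{13}$$
Both arguments on the right are $o(M)$, so they are eventually at most $M/64$. Since $2\cdot64^{-1/3}=1/2$, induction gives $R(M)=O(M^{1/3})$.

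The last two terms of (13) are then $o(M^{1/3})$. Using (12) once more,
$$D^*\le F(M,N)\le(c_*K^{-1/3}+o(1))M^{1/3}=(c_*n^{-1/3}+o(1))N^{1/3}.$$
This proves (4) with $C_\alpha=c_*n^{-1/3}$, which equals $1$ when $n=1$. ∎

*Remark (Explicit frames).* For $M=Kq^3$, the recursion and the random rank adjustment can be avoided at the cost of a constant. In (10), take $P'=(c_{ab}U'_{ab})$, where $U'_{ab}$ is the convolution on $\mathbb F_q^2$ with multiplier $\psi((a-b)(\xi_1^3+\xi_2^3))$. It is real because the phase is odd. For $a\ne b$, Weil's bound [16, Thm. 5.38] shows that its entries are at most $4/q$ in magnitude. Then $P$ has constant diagonal $\alpha$ and off-diagonal entries in $[-5/q,\,5/q^2]$. So $P/\alpha$ is the Gram matrix of a unit-norm tight frame with $D=O(M^{1/3})$ and $\mu=O(M^{-1/3})$.

### D. Proof of Theorem 3

Suppose first that $\alpha=1-1/k$. The projection $I_k-J_k/k$ has rank $\alpha k$ and $\rho^\circ=\alpha$, so $R(k)=0$. By (11), $R$ is bounded. By (12), $F(M,N)=O(\log M)$. Now (2) gives $\Delta^*=O(\log M)$.

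For the converse we use normalized norms on $M\times M$ matrices:
$$\langle X,Y\rangle=\tfrac1M\operatorname{tr}X^\top Y,\qquad\|X\|_2=\langle X,X\rangle^{1/2},\qquad\|X\|_4=\|XX^\top\|_2^{1/2}.$$
They satisfy $\|X\|_2\le\|X\|_4\le\|X\|_{\rm op}$ and $\|XY\|_2\le\|X\|_4\|Y\|_4$. In this subsection, absolute values and inequalities between matrices are entrywise. Since $\|X\|_4^4$ is a polynomial in the entries with nonnegative coefficients, $|X|\le Y$ implies $\|X\|_4\le\|Y\|_4$.

Any two columns of a nonnegative projection are parallel or orthogonal. The next lemma shows that this is stable in the norm $\|\cdot\|_4$.

**Lemma 9.** Let $Q$ be a projection. Suppose that $Z\ge0$ is symmetric and $\|Z-Q\|_4\le\epsilon\le1$. Then
$$\frac1M\sum_{i,j}Q_{ij}^2\big(Q_{ii}Q_{jj}-Q_{ij}^2\big)\le200\sqrt\epsilon .\tag{14}$$

Every summand is nonnegative by the Cauchy–Schwarz inequality.

*Proof.* Put $H=Z-Q$ and $P=I-Q$, and note that $\|Z\|_4\le2$. Let $\Sigma$ be a diagonal matrix of signs. Let $\Lambda$ be diagonal with $\Lambda_{jj}=(Q\Sigma Q)_{jj}/Q_{jj}$, taken to be $0$ if $Q_{jj}=0$. Since $\sum_iQ_{ij}^2=Q_{jj}$, we have $|\Lambda_{jj}|\le1$. The matrix
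$$X=Q\Sigma Q-Q\Lambda$$
has zero diagonal and satisfies $PX=0$. We show that it is small.

*Step 1: $X$ is almost dominated by $2Z$.* The matrix $X'=Z\Sigma Z-Z\Lambda$ satisfies $|X'|\le Z^2+Z$. Expanding $Z=Q+H$ gives $\|X'-X\|_2\le4\epsilon$ and $\|Z^2-Z\|_2\le4\epsilon$. Also
$$|X|\le2Z+|X-X'|+|Z^2-Z|.$$
Let $\tilde X$ be obtained by clipping each $X_{ij}$ to $[-2Z_{ij},2Z_{ij}]$, and put $Y=|\tilde X|$. Then $Y$ has zero diagonal, and
$$\|X-\tilde X\|_2\le8\epsilon,\qquad0\le Y\le2Z,\qquad\|\tilde X\|_4\le\|Y\|_4\le4 .$$

*Step 2: the columns of $Y$ lie almost in the range of $Q$.* Since $Z\ge0$, we have $\langle Y,ZY\rangle\ge\langle\tilde X,Z\tilde X\rangle$. For $V\in\{Y,\tilde X\}$,
$$|\langle V,HV\rangle|=|\langle VV^\top,H\rangle|\le\|V\|_4^2\|H\|_2\le16\epsilon .$$
Using $\|Y\|_2=\|\tilde X\|_2$ and $PX=0$, we obtain
$$\|PY\|_2^2=\|Y\|_2^2-\langle Y,QY\rangle\le\|P\tilde X\|_2^2+32\epsilon\le64\epsilon^2+32\epsilon\le100\epsilon .$$

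*Step 3: $X$ is small.* As $\operatorname{tr}Y=0$, we have $\langle Q,Y\rangle=-\langle I,PY\rangle\le10\sqrt\epsilon$. Since $0\le Y\le2Z$,
$$\|Y\|_2^2\le2\langle Z,Y\rangle\le2(10\sqrt\epsilon+4\epsilon)\le28\sqrt\epsilon .$$
Hence $\|X\|_2^2\le2\|Y\|_2^2+128\epsilon^2\le200\sqrt\epsilon$, for every choice of $\Sigma$.

*Step 4: averaging over $\Sigma$.* If $Q_{jj}>0$, then $Xe_j$ is $Q\Sigma Qe_j$ minus its component along $Qe_j$. So
$$\|Xe_j\|^2=\|Q\Sigma Qe_j\|^2-(Q\Sigma Q)_{jj}^2/Q_{jj}.$$
For independent uniform signs this has mean
$$\sum_iQ_{ij}^2Q_{ii}-\frac1{Q_{jj}}\sum_iQ_{ij}^4\ \ge\ \sum_iQ_{ij}^2\big(Q_{ii}Q_{jj}-Q_{ij}^2\big),$$
because $Q_{jj}\le1$. Columns with $Q_{jj}=0$ contribute nothing to (14). Summing over $j$ and using Step 3 proves the lemma. ∎

We now finish the proof of Theorem 3. By (2), it suffices to show that if $D^*=o(M^{1/4})$ along a subsequence, then $\gamma=1-\alpha$ is the reciprocal of an integer. We work along that subsequence.

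Let $P$ attain $D^*$, let $Q=I-P$, and put $\delta=(D^*+2)M^{-1/4}\to0$. Apply Lemma 6 with $s=M-\lceil\sqrt\delta\,M\rceil$, so that $\tau\le\sqrt\delta\,M^{-3/4}$. If $\Pi$ is the coordinate projection onto $\Omega$, then
$$Z=\Pi(Q+\tau J)\Pi\ge0 .$$
The matrix $\Pi Q\Pi-Q$ has rank at most $2(M-s)$ and operator norm at most $1$. Hence
$$\|Z-Q\|_4\le\Big(\frac{2(M-s)}M\Big)^{1/4}+\frac{\tau s}{M^{1/4}}\longrightarrow0 .$$
So the left side of (14) tends to $0$. Lemma 6 and $\rho\to\alpha$ also give $\frac1M\sum_i|Q_{ii}-\gamma|\to0$.

Fix $0<\eta<\gamma^2/6$. Call $i$ *good* if $|Q_{ii}-\gamma|\le\eta$. Call $(i,j)$ *close* if both indices are good and $Q_{ij}^2\ge Q_{ii}Q_{jj}-\eta$. Close pairs satisfy $|Q_{ij}^2-\gamma^2|\le3\eta$.

Only $o(M)$ indices are not good, and each row of $Q$ has squared norm at most $1$. Together with (14), this shows that the sum of $Q_{ij}^2$ over pairs that are not close is $o(M)$. For large $M$, there is therefore a good $j$ in whose column these pairs contribute at most $\eta$.

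Let $k$ be the number of close pairs in that column. The identity $Q_{jj}=\sum_iQ_{ij}^2$ gives
$$k\le2/\gamma^2,\qquad|\gamma-k\gamma^2|\le(3k+2)\eta .$$
Only finitely many values of $k$ are possible. Letting $\eta\to0$ shows that $\gamma=1/k$ for one of them. ∎

### E. Proof of Theorem 4

For a unit-norm tight frame, $P=(N/M)A^\top A$ has constant diagonal $N/M$. Hence $D=M\max_{i\ne j}P_{ij}\le N\mu$.

Since $\sum_{i\ne j}P_{ij}=\|P\mathbf 1\|^2-N\ge-N$ and $\max(D,0)\le D+1$,
$$\sum_{i\ne j}|P_{ij}|=2\sum_{i\ne j}(P_{ij})_+-\sum_{i\ne j}P_{ij}\le2M(D+1)+N .$$
Therefore
$$N\Big(1-\frac NM\Big)=\sum_{i\ne j}P_{ij}^2\le\frac{N\mu}M\sum_{i\ne j}|P_{ij}|\le N\mu(2D+3),$$
which proves (5).

If $\mu=O(M^{-1/2})$, then (5) gives $D=\Theta(\sqrt M)$, and (1) gives (a). If $\Delta(A)=O(M^{1/3})$, then (1) and $-\log(1-x)\ge x$ give $D=O(M^{1/3})$, and (5) gives (b). ∎

## VI. Conclusion

Tight frames of low coherence attain the best error exponent for approximate sufficient statistics, but at every rational compression rate in $(0,1)$ they lose in the next term. At rational rates below $1/2$, the optimal size of that term is $\Theta(M^{1/3})$. The only rates in $(0,1)$ that escape a polynomial penalty are $1-1/k$.

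Three questions remain open. The first is the true order, between $M^{1/4}$ and $M^{1/3}$, at the non-exceptional rational rates above $1/2$. The second is whether the upper bound $O(M^{1/3})$ extends to irrational rates, since our constant depends on the denominator of $\alpha$. The third is whether $\Delta^*/N^{1/3}$ converges at a fixed rate such as $\alpha=1/3$, and to what limit.

## Appendix A: Proof of Lemma 5

Multiplying $u$ by a fixed invertible matrix does not affect either detector's error probability, so we may assume $AA^\top=I$. Then $P=A^\top A$ and $\|a_i-a_j\|^2=2\rho_{ij}$, where $\rho_{ij}=\frac12\|P(e_i-e_j)\|^2$.

As in [1], we use the following fact [17, Prop. 8.9]. If $B\in\mathbb R^{m\times M}$ has orthonormal rows, then $(BG^{-1}B^\top)^{-1}$ is Wishart with scale $\mathcal E^2I_m$ and $T-M+m$ degrees of freedom.

Let $\bar\Phi$ be the standard Gaussian tail. We claim that, for either detector, the optimal test between hypotheses $i$ and $j$ has error probability $p(\rho_{ij})$ under each of them, where
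$$p(r)=\mathbb E\,\bar\Phi\Big(\sqrt{r\,\mathrm{SNR}\,\chi^2_\nu/2}\Big).$$

*Informed detector.* Given $S$, the error probability is $\bar\Phi(d/(2\sigma))$, where
$$d^2=(a_i-a_j)^\top(AG^{-1}A^\top)^{-1}(a_i-a_j)\sim2\rho_{ij}\,\mathcal E^2\chi^2_{T-M+N}.$$

*Blind detector.* The law of $AG^{-1}A^\top$ is invariant under orthogonal conjugation, so the density of $Aw$ is radial. As a mixture of centered Gaussian densities, it decreases strictly along rays. The blind detector therefore chooses the column nearest to $u$. For columns of equal norm, this is $\arg\max_ka_k^\top u$.

For distinct columns, the pairwise error event is $\{v^\top w>\sqrt{\rho_{ij}/2}\}$ for a fixed unit vector $v$. Given $S$, the variable $v^\top w$ is centered Gaussian with variance $\sigma^2v^\top G^{-1}v$. Since $(v^\top G^{-1}v)^{-1}\sim\mathcal E^2\chi^2_{T-M+1}$, the claim follows. For coincident columns it holds with $p(0)=1/2$.

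Now put $c=\rho\,\mathrm{SNR}/2$. Craig's formula [18] states that $\bar\Phi(x)=\frac1\pi\int_0^{\pi/2}e^{-x^2/(2\sin^2\phi)}\,d\phi$ for $x\ge0$. It gives
$$p(\rho)=\frac1\pi\int_0^{\pi/2}\Big(1+\frac c{\sin^2\phi}\Big)^{-\nu/2}d\phi .$$
We have $1+c\le1+c/\sin^2\phi\le(1+c)/\sin^2\phi$ and $\int_0^{\pi/2}\sin^\nu\phi\,d\phi\ge1/(\nu+1)$. Thus
$$\frac1{\pi(\nu+1)}\le p(\rho)(1+c)^{\nu/2}\le\frac12 .$$
The two closest hypotheses give $P_{\rm e}(A)\ge(2/M)\,p(\rho)$. The union bound gives $P_{\rm e}(A)\le Mp(\rho)$, and this is trivial when $\rho=0$. The lemma follows. ∎

## Appendix B: Proof of Lemma 7

Let $\Pi$ project onto a uniformly random $r$-dimensional subspace of an $m$-dimensional space, with $1\le r\le m$, and let $v$ be a unit vector in that space. By [19, Lemma 2.2], the lower tail (for $\theta<1$) and the upper tail (for $\theta>1$) of $m\|\Pi v\|^2$ at $\theta r$ are at most $\exp(\frac r2(1-\theta+\log\theta))$. Taking $\theta=1-2\sqrt{x/r}$, when this is positive, and $\theta=1+2\sqrt{x/r}+2x/r$ gives
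$$\mathbb P\Big(\big|m\|\Pi v\|^2-r\big|>2\sqrt{rx}+2x\Big)\le2e^{-x}.$$
Choose $x=2\log(2M)$ and write $h=h_M(r)$. By the union bound, for any collection of at most $M^2$ vectors $v$ in the space, some $\Pi$ satisfies
$$\frac{(r-h)_+}m\|v\|^2\le\|\Pi v\|^2\le\frac{r+h}m\|v\|^2\quad\text{for all of them.}\tag{15}$$

Let $P$ attain $F(M,N)$, and put $\rho^\circ=\rho^\circ(P)\le N/M$. There are at most $M^2$ test vectors.

*Raising the rank by $r$.* Apply (15) in $\ker P$ to the vectors $(I-P)v$, where $v$ runs over the test vectors. With $t=\|Pv\|^2\ge\rho^\circ$,
$$\|(P+\Pi)v\|^2\ge t+(1-t)\frac{(r-h)_+}{M-N}\ge\rho^\circ+(1-\rho^\circ)\frac{(r-h)_+}{M-N}\ge\rho^\circ+\frac{r-h}M .$$
The middle step uses $r\le M-N$. Hence $F(M,N+r)\le F(M,N)+h$.

*Lowering the rank by $r$.* Apply (15) in the range of $P$ to the vectors $Pv$. Then
$$\|(P-\Pi)v\|^2\ge\rho^\circ\Big(1-\frac{r+h}N\Big)_+\ge\rho^\circ-\frac{r+h}M .$$
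Hence $F(M,N-r)\le F(M,N)+h$. The two inequalities prove the lemma. ∎
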